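# Volume-Weighted Rhomboid Tiling Pooling Oversmooths Exactly in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Rhomboid Tiling (RT) pooling carries features through the Delaunay complexes of orders $1,2,3,\dots$ of a point cloud. A vertex of order $k$ stands for $k$ points, so one expects a deep stack of such layers to average away all local information. We show that this depends on the dimension. Weight each RT cluster by the overlap volumes of the corresponding Voronoi cells. On every translation-invariant random Delone set in dimension one or two, the pooled value of independent input features then converges to a constant, and we find the optimal rates. In dimension three and higher this never happens: the effective receptive field stays bounded at every depth. No independence between the points is assumed, so the result covers crystals and quasicrystals. Dimension three is critical for the proof, and we treat it with decoupling for the cone. We also show that the bound on the receptive field fails for the counting weights of RTPool, which can draw a feature from a distance of order $k^{1/d}$.

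## 1 Introduction

Most layers of a graph neural network replace a feature by an average of nearby features. Repeated averaging enlarges the region from which a node receives information, and it eventually makes different nodes indistinguishable. This effect is called oversmoothing [2, 3]. On a grid, the region that carries most of the weight, known as the effective receptive field, grows like the square root of the depth [4].

Zhang, Li and Xia [1] introduced RT clustering and the pooling model RTPool, whose layers are the higher-order Delaunay complexes of a point cloud. They observe that, after pooling from order $1$ to order $k$, each vertex has received information from all $k$ points that it represents. Their experiments use at most two layers. We ask how this information is weighted when the hierarchy is deep. **Does a vertex of order $k$ average over more and more points, or can its feature remain local forever?**

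A heuristic suggests that the answer depends on the dimension $d$. As a ball grows from radius $r$ to $r+1$, it passes through about $r^{d-1}$ layers. In a disordered cloud, the Voronoi cells of these layers have diameter about $r^{1-d}$. If successive layers moved information independently, the total squared displacement would be about
$$\int_1^\infty r^{d-1}\,r^{2(1-d)}\,dr=\int_1^\infty r^{1-d}\,dr .$$
This is finite exactly when $d\ge3$, as in Pólya's theorem on random walks. However, all layers are built from the same points, and in an ordered cloud the cells need not be small. We prove the prediction despite both difficulties.

This paper makes three contributions.

1. We show that the counting weights of [1] can displace features by a constant fraction of the radius of a cluster. We therefore put volume weights on the same clusters.
2. For volume weights, we prove that every homogeneous cloud is oversmoothed when $d\le2$, and that none is when $d\ge3$.
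3. As the geometric input, we bound the number of orders at which a sphere borders a sparse shell, for an arbitrary Delone set.

We study the pooling maps with step size one, without the learned updates between layers.

## 2 Related Work

**Depth and pooling.** Oversmoothing on a fixed graph is analyzed in [2, 3], and [5] measures it through the rows of the propagation matrix. The square-root law for convolutional networks is due to Luo et al. [4]. These results do not cover RT pooling, where the vertex set changes at every layer. Averaging features over Voronoi cells was used in [6]. We know of no earlier analysis of RT pooling at large depth.

**Higher-order Voronoi tessellations.** The rhomboid tiling is due to Edelsbrunner and Osang [7]. Volumes of overlaps of Voronoi cells were used as weights by Sibson [8], and for higher orders by Claverol et al. [9]. The overlaps of two consecutive orders are the chambers of Brillouin zones. The closest geometric work is [10], which shows that the largest chamber volume tends to zero for the integer lattice. Expected face counts for Poisson clouds are given in [11]. Our estimates hold for all Delone sets.

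**Analytic tools.** Volume pooling resembles an upwind scheme, and we follow Delarue and Lagoutière [12] in reading such a scheme as a Markov chain. We use the forward and backward martingales of Lyons and Zheng [13], Nash's method [14], and a discrete form of Lipschitz truncation [15]. Bounding incidences by separating high and low frequencies is a standard idea (see [16]), and the use of cone estimates for spheres goes back to Wolff [17]. The one deep theorem we quote is the decoupling theorem of Bourgain and Demeter [18].

## 3 Method

### 3.1 Rhomboid Tiling

**Homogeneous clouds.** Fix $b\ge1$. A set $X\subset\mathbb R^d$ is *Delone* if its points are at mutual distance at least $1$ and every closed ball of radius $b$ meets it. A *homogeneous cloud* is a random Delone set whose law is invariant under translations. For example, take any finite configuration in a periodic box and translate it uniformly at random. Expectations at the origin are then averages over the box.

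Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $d$ and $b$. In particular, they do not depend on the size of the box.

**High-order Voronoi cells.** For finite $Q\subset X$, let
$$\operatorname{dom}(Q)=\{z:\ |z-x|\le|z-y|\ \text{ for all }x\in Q,\ y\in X\setminus Q\}.$$
A *vertex of order $k$* is a $k$-point set whose cell has positive volume.

Almost every $z$ is *generic*, meaning that its distances to the points of $X$ are distinct. For such $z$, let $x_k(z)$ be the $k$-th nearest point and $r_k(z)$ its distance. Put $Q_k(z)=\{x_1(z),\dots,x_k(z)\}$ and $V_k(z)=\operatorname{dom}(Q_k(z))$. The function $r_k$ is $1$-Lipschitz. Comparing volumes gives a constant $\Lambda\ge1$ such that
$$R/4\le r_k\le\Lambda R\qquad\text{whenever }2\le K\le k\le2K\text{ and }R=K^{1/d}.\tag{1}$$

**Rhomboids.** Suppose $X$ is in general position: no $d+1$ points lie on a hyperplane and no $d+2$ on a sphere. A sphere $S$ determines a rhomboid, whose vertices are the sets $Q$ with
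$$\operatorname{In}_X(S)\subset Q\subset\operatorname{In}_X(S)\cup\operatorname{On}_X(S).$$
Here $\operatorname{In}_X(S)$ and $\operatorname{On}_X(S)$ are the points inside and on $S$. The rhomboid is *maximal* if $d+1$ points lie on $S$. The *RT cluster* of a vertex $Q'$ of order $k$ consists of the vertices of order $k-1$ that share a rhomboid with it [1].

### 3.2 Weights for RT Clustering

A pooling layer is a stochastic matrix $P_k(Q',Q)$, with $Q'$ of order $k$ and $Q$ of order $k-1$. The *counting weights* of [1] make each row proportional to the number $N(Q,Q')$ of maximal rhomboids containing both vertices. We define the *volume weights* by
$$P_k(Q',Q)=\frac{\operatorname{vol}(\operatorname{dom}(Q)\cap\operatorname{dom}(Q'))}{\operatorname{vol}(\operatorname{dom}(Q'))}.\tag{2}$$

This is ordinary average pooling. A signal that is constant on the cells of order $k-1$ is replaced by its mean on each cell of order $k$.

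The volume weights are supported on the RT clusters. Indeed, if a generic $z$ lies in both cells, the sphere with center $z$ through $x_k(z)$ has $\operatorname{In}=Q$ and $\operatorname{In}\cup\operatorname{On}=Q'$. Formula (2) also makes sense without general position.

For either choice of weights, let $w_k(z,x)$ be the entry of $P_k\cdots P_2$ in row $Q_k(z)$ and column $\{x\}$. Define
$$W_k=\mathbb E\sum_{x\in X}w_k(0,x)\,|x|,\qquad \kappa_k=\mathbb E\sum_{x\in X}w_k(0,x)^2 .\tag{3}$$
Thus $W_k$ is the radius of the effective receptive field. If the points carry independent features of mean $0$ and variance $1$, then $\kappa_k$ is the variance of the pooled feature. We say that pooling *oversmooths* if $\kappa_k\to0$.

The ball $B(0,2W_k)$ carries expected weight at least $1/2$ and contains at most $(4W_k+1)^d$ points. By Cauchy–Schwarz,
$$\kappa_k\ge\tfrac14(4W_k+1)^{-d}.\tag{4}$$

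**Theorem 1.** *For each $d\ge1$ there are $b,c>0$ with the following property. For every large $k$, some homogeneous cloud in general position has $W_k\ge ck^{1/d}$ under the counting weights.*

The reason is that an inversion preserves rhomboids but does not preserve the centers of spheres.

### 3.3 Deep RT Pooling

From now on we use the volume weights. Our main result is the following.

**Theorem 2.** *Let $X$ be any homogeneous cloud in $\mathbb R^d$.*

**Case 1:** *$d=1$. Then $\kappa_k\asymp k^{-1/2}$ and $W_k\asymp k^{1/2}$ for large $k$.*

**Case 2:** *$d=2$. Then $\kappa_k\lesssim1/\log k$ and $W_k\gtrsim\sqrt{\log k}$ for large $k$. There is a homogeneous cloud that attains both rates.*

**Case 3:** *$d\ge3$. Then $\kappa_k\ge c$ and $W_k\le C$ for all $k$.*

A plain average over $Q_k(z)$ has variance $1/k$ in every dimension. In Case 3, by contrast, a bounded number of points carries $99\%$ of the expected weight, however large $k$ is. Moreover, the pooled features at two locations a distance $s$ apart have covariance at most $4W_k/s$. Hence locations at a large fixed distance remain distinguishable at every depth.

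Case 3 follows from a stronger statement, which says that the deep layers together move very little. Fix $l$ and put $Z_l=0$. For $k=l,\dots,2$, draw $Z_{k-1}$ uniformly from $V_k(Z_k)$. The vertices $Q_k(Z_k)$ then move according to the matrices (2). Given $X$, the point $x_1(Z_1)$ has law $w_l(0,\cdot)$.

**Theorem 3.** *If $d\ge3$, then $\mathbb E|Z_l-Z_k|\lesssim k^{-1/(200d)}$ for all $l\ge k\ge1$.*

We have not optimized the exponent.

### 3.4 Analysis of Sparse Shells

A cell can be long only if its sphere can move without meeting points of $X$. We therefore count spheres that border a sparse region. For a unit vector $v$ and an open interval $I$, define the sector
$$S(z,v,I)=\{z+tu:\ t\in I,\ |u|=1,\ u\cdot v\ge\tfrac12\}.$$

Let $R=K^{1/d}$. Call an order $k\in[K,2K]$ *$\delta$-sparse at $z$* if some sector $S(z,v,I)$ satisfies the following conditions:

- $r_k(z)$ is an endpoint of $I$, and $\delta\le|I|\le R/8$;
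- the sector contains fewer than $c_0|I|R^{d-1}$ points of $X$.

Let $T_\delta(z)$ be the number of such orders.

**Theorem 4.** *Let $d\ge3$. There is $c_0\in(0,1]$ such that, for all large $K$, every Delone set and every ball $B$ of radius $R$,*
$$\frac1{\operatorname{vol}B}\int_BT_\delta(z)\,dz\ \lesssim\ \begin{cases}R/\delta&\text{if }0<\delta\le1,\\ R^{\,d-6/5}&\text{if }\delta\ge R^{-101/100}.\end{cases}$$

**Note:** For $d\ge4$, the second bound follows from the first. For $d=3$, the first bound alone allows a displacement of order one in each range $[K,2K]$, which is not summable. Decoupling supplies the missing power of $R$.

## 4 Examples

**A chain.** For $X=\mathbb Z$, both weightings assign $1/2$ to each of two children. The weights $w_k$ are binomial, and $\kappa_k=4^{1-k}\binom{2k-2}{k-1}\sim(\pi k)^{-1/2}$. This is the square-root law of [4].

**Crystals.** Theorem 2 applies to randomly translated lattices. Deep pooling erases independent features on $\mathbb Z^2$, but retains a fixed share of their variance on $\mathbb Z^3$.

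**Concentric shells.** Place a maximal $1$-separated set on each sphere of radius $4,8,12,\dots$ about a point $o$. For generic $z$ with $|z-o|<1$, the ordering of the points by distance is constant on the open segment from $o$ to $z$. Hence $\operatorname{diam}V_k(z)\ge|z-o|$ for every $k$.

Repeating a patch of radius $CR$ periodically gives a homogeneous cloud with
$$\sum_{k=K}^{2K}\mathbb E(\operatorname{diam}V_k(0))^2\gtrsim1$$
in every dimension. Theorem 3 therefore cannot be obtained by summing squared diameters, as the heuristic of Section 1 does.

## 5 Conclusion

Volume-weighted RT pooling oversmooths every homogeneous cloud on the line and in the plane, and none in higher dimensions. In three dimensions, depth alone does not produce long-range mixing. Such mixing must come from the graph updates between the layers.

For the counting weights, Theorem 1 rules out a uniformly bounded receptive field. It does not decide whether their variance $\kappa_k$ tends to zero when $d\ge2$, and we leave that question open.

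## Appendix A. Proofs of Theorems

### A.1 Three lemmas

**Lemma 1.** *Let $1\le j\le l$. Generate the chain instead from $Z_j=0$, drawing $Z_{k-1}$ uniformly from $V_k(Z_k)$ for $k\le j$, and $Z_k$ uniformly from $V_k(Z_{k-1})$ for $k>j$. Every translation-invariant function of $(X,Z_1,\dots,Z_l)$ keeps its law. In particular, $X-Z_j$ has the law of $X$.*

**Proof.** The kernel $p_k(z,z')=\mathbf 1[V_k(z)=V_k(z')]/\operatorname{vol}V_k(z)$ is symmetric. So in both constructions, the free coordinates have density $\prod_kp_k(z_k,z_{k-1})$ given $X$. Substitute $z_i-z_j$ for $z_i$ and $X-z_j$ for $X$. The Jacobian is $1$, and the law of $X$ is unchanged. ∎

**Lemma 2.** *Let $e$ be a unit vector. For $K\le k\le l$, let $\Delta_k(z)$ and $\chi_k(z)$ be bounded functions of $X-z$, such that $z\cdot e-\Delta_k(z)$ is constant on each cell of order $k$. Then*
$$\mathbb E|(Z_l-Z_K)\cdot e|\le\mathbb E|\chi_K|+\mathbb E|\chi_l|+\sum\mathbb E|\chi_k-\chi_{k-1}|+2\Big(\sum\mathbb E(\Delta_k-\chi_k)^2\Big)^{1/2}.\tag{5}$$
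*The sums run over $K<k\le l$, and the functions on the right are evaluated at $0$.*

**Proof.** Put $\Psi_k(z)=z\cdot e-\chi_k(z)$. Let $\bar\Psi_k$ be its mean over the cell $V_k(Z_k)=V_k(Z_{k-1})$. Set
$$D_k=\Psi_k(Z_k)-\bar\Psi_k,\qquad D_k'=\Psi_k(Z_{k-1})-\bar\Psi_k .$$
Telescoping gives
$$(Z_l-Z_K)\cdot e=\sum(D_k-D_k')+\chi_l(Z_l)-\chi_K(Z_K)-\sum(\chi_k-\chi_{k-1})(Z_{k-1}).$$

If the chain is generated from $Z_1$, the $D_k$ are martingale differences for increasing $k$. If it is generated from $Z_l$, the $D_k'$ are martingale differences for decreasing $k$. By Lemma 1, each of the two families is orthogonal.

On a cell, $\Psi_k$ differs from $\Delta_k-\chi_k$ by a constant. Hence $\mathbb ED_k^2$ and $\mathbb E(D_k')^2$ are at most $\mathbb E(\Delta_k-\chi_k)^2$. Here, and in the remaining terms, Lemma 1 lets us evaluate at $0$. ∎

Taking $\chi_k=0$ and $\Delta_k(z)=\max_{z'\in V_k(z)}(z-z')\cdot e$ gives
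$$W_l\le b+\mathbb E|Z_l-Z_1|\lesssim1+\Big(\sum_{k\le l}\mathbb E(\operatorname{diam}V_k(0))^2\Big)^{1/2}.\tag{6}$$

**Lemma 3.** *Let $z$ be generic, $Q=Q_k(z)$ and $r=r_k(z)$. Let $Q'$ be a vertex, $z'\in\operatorname{dom}(Q')$ and $s=|z-z'|$. If $0<\ell\le\min(s/3,r/2)$, there are a unit vector $v$ and an interval $I$ of length $\ell$ with endpoint $r$ such that*
$$X\cap S(z,v,I)\subset Q\triangle Q'.$$

**Proof.** Take $z=0$. There is $\sigma$ such that $g(x)=|x|^2-2x\cdot z'$ is at most $\sigma$ on $Q'$ and at least $\sigma$ on $X\setminus Q'$.

- If $\sigma\ge r^2$, take $v=z'/s$ and $I=(r,r+\ell)$. On the sector, $|x|^2-r^2<2\ell|x|\le s|x|$. Thus $g(x)<r^2\le\sigma$, and the points of $X$ in the sector lie in $Q'\setminus Q$.
- If $\sigma<r^2$, take $v=-z'/s$ and $I=(r-\ell,r)$. On the sector, $r^2-|x|^2<3\ell|x|\le s|x|$. Thus $g(x)>r^2>\sigma$, and the points of $X$ in the sector lie in $Q\setminus Q'$. ∎

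If $r$ is large and $\ell\ge4b$, the sector contains $\gtrsim\ell r^{d-1}$ points. If $Q'$ meets $Q$ and $|Q'|\le k$, then $s\lesssim r$, so we may take $\ell\asymp s$. For large $k$ and such $Q'$, we obtain
$$|z-z'|\lesssim1+|Q\triangle Q'|\,k^{1/d-1}\qquad\text{for all }z\in\operatorname{dom}(Q),\ z'\in\operatorname{dom}(Q').\tag{7}$$

### A.2 Proof of Theorem 1

In this subsection $w_k$ uses the counting weights. Put $R=k^{1/d}$ and $\omega_X(z)=\sum_xw_k(z,x)|x-z|$. All clouds below have covering radius bounded in terms of $d$ alone, so $b$ can be fixed in advance.

**Step 1: Locality.** Consider a sequence $Q^{(k)}=Q_k(z),Q^{(k-1)},\dots$ of decreasing order, in which consecutive vertices share a maximal rhomboid. Consecutive vertices differ in at most $d+1$ points. The sphere of their rhomboid has its center in both cells, and has radius $O(R)$.

By (7), the cells move by $O(1)$ during the $\lceil j^{1-1/d}\rceil$ steps that follow a large order $j$. After $O(R)$ such groups of steps, the order is bounded. Hence every sphere that contributes to $w_k(z,\cdot)$ lies in $B(z,C_0R)$, for a constant $C_0$.

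**Step 2: Inversion.** Let $D=AR$ with $A$ a large constant, and fix $p$ with $|p|=D$. The inversion
$$\iota(y)=p+D^2\frac{y-p}{|y-p|^2}$$
fixes $0$. On $U=B(0,D/4)$, it changes distances by factors in $[1/2,2]$.

Let $X$ be a generic $3$-separated small perturbation of $4\mathbb Z^d$. Complete $\iota(X\cap U)$ to a $\frac32$-separated Delone set $X'$ by adding generic points outside $\iota(U)$.

For $z\in B(0,R)$, the ball $B(z,r_k(z))$ is mapped to a ball with center
$$z^*=p+\frac{D^2(z-p)}{|z-p|^2-r_k(z)^2}.$$
By (1), $|z^*-\iota(z)|\asymp R/A$. The map $z\mapsto z^*-\iota(z)$ is $O(1/A)$-Lipschitz. For large $A$, the map $z\mapsto z^*$ is therefore bi-Lipschitz from $B(0,R)$ into $B(0,3R)$.

The $k$ points of $X'$ nearest to $z^*$ form the set $\iota(Q_k(z))$. By Step 1 applied to both clouds, $\iota$ matches all contributing rhomboids. So the weight of $\iota(x)$ at $z^*$ equals the weight of $x$ at $z$. The triangle inequality gives
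$$\omega_{X'}(z^*)+2\omega_X(z)\ge|z^*-\iota(z)|\gtrsim R .$$
Integrating over $z$, we find that one of the two clouds satisfies $\int_{B(0,3R)}\omega\gtrsim R^{d+1}$.

**Step 3: A homogeneous cloud.** By Step 1, this integral depends only on the patch inside $B(0,(C_0+4)R)$. Repeat the patch with period $O(R)$, and fill the space between the copies to obtain a periodic $\frac32$-separated Delone set.

Add independent, identically distributed continuous perturbations to the points. Choose them small enough to preserve the contributing rhomboids and half of the integral. Finally, translate uniformly modulo the period. The result is homogeneous, is almost surely in general position, and has $W_k\gtrsim R$. ∎

### A.3 Proof of Theorem 2

Let $f_k(z)=w_k(z,\cdot)\in\ell^2(X)$ and $g_k(z)=\|f_k(z)-f_{k-1}(z)\|$. Since $f_k$ is the cell average of $f_{k-1}$, Lemma 1 and orthogonality give
$$\mathbb E\,g_k(0)^2=\kappa_{k-1}-\kappa_k.\tag{8}$$
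In particular, $\kappa_k$ is non-increasing.

**Step 1: Variation in space is controlled by variation in depth.** Let $K$ be large, $R=K^{1/d}$, $1\le s\le cR$ and $|h|\le s$. We claim that
$$\frac1K\sum_{k=2K}^{3K}\mathbb E\|f_k(h)-f_k(0)\|^2\lesssim s^2R^{d-2}(\kappa_K-\kappa_{4K}).\tag{9}$$

Fix $k\in[2K,3K]$ and $r\in[r_k(0),r_k(0)+s]$. Deform a ball in three stages:
$$B(0,r_k(0))\to B(0,r)\to B(h,r)\to B(h,r_k(h)).$$
Its boundary stays in the shell $\big||x|-r_k(0)\big|\le2s$. This shell has at most $m=CsR^{d-1}$ points, and $m<K$ if $c$ is small. Each of these points crosses the boundary at most four times.

Almost surely $0$ and $h$ are generic, and then the segment $[0,h]$ has only countably many non-generic points. So for almost every $r$, all crossings occur at generic centers. A crossing with center $z$ switches the content of the ball between $Q_{j-1}(z)$ and $Q_j(z)$, for some $j$ with $|j-k|\le m$. The corresponding weight vector changes by $g_j(z)$ in norm. By Cauchy–Schwarz,
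$$\|f_k(h)-f_k(0)\|^2\le4m\Big(\sum_{|j-k|\le m}\big(g_j(0)^2+g_j(h)^2\big)+\Gamma(r)\Big).$$
Here $\Gamma(r)$ is the sum of $g_j(th)^2$ over all $K<j\le4K$ and $t\in[0,1]$ with $r_j(th)=r$.

Since $r_j$ is $1$-Lipschitz, a change of variables gives
$$\int\Gamma(r)\,dr\le s\sum_{K<j\le4K}\int_0^1g_j(th)^2\,dt .$$
Now average over $r\in[r_k(0),r_k(0)+s]$ and sum over $k$. Each $j$ is used for at most $2m+1$ values of $k$, and each $r$ for at most $m$. By (8), the expectation of the sum is $\lesssim m^2(\kappa_K-\kappa_{4K})$. This proves (9).

**Step 2: A Nash inequality.** Cell averaging preserves integrals, so $\int w_k(z,x)\,dz=\operatorname{vol}\operatorname{dom}(\{x\})\lesssim1$. The mean of $f_k$ over $B(0,s)$ is therefore a probability vector with entries $O(s^{-d})$. Its squared norm is $O(s^{-d})$. Comparing $f_k(0)$ with this mean and using (9), we get, for some $C_1\ge1$,
$$\kappa_{4K}\le C_1s^{-d}+C_1s^2R^{d-2}(\kappa_K-\kappa_{4K}).$$

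Put $K=4^j$, $u_j=\kappa_{4^j}$ and $s=(2C_1/u_{j+1})^{1/d}$. According to whether $s>cR$ or not, we obtain
$$u_{j+1}\lesssim4^{-j}\qquad\text{or}\qquad u_{j+1}^{1+2/d}\lesssim4^{j(d-2)/d}(u_j-u_{j+1}).\tag{10}$$

**Case 1: $d=1$.** By (10), the numbers $y_j=2^ju_j$ satisfy $y_{j+1}^3\lesssim1+y_j$, so they are bounded. Hence $\kappa_k\lesssim k^{-1/2}$. Every cell has length at most $2b$, so (6) gives $W_k\lesssim k^{1/2}$. Inequality (4) gives both reverse bounds.

**Case 2: $d=2$.** The second alternative in (10) implies $1/u_{j+1}-1/u_j\ge c$. To see this, divide by $u_ju_{j+1}$ if $u_j\le2u_{j+1}$, and use $u_j\le1$ otherwise. The first alternative gives $1/u_{j+1}\gtrsim4^j$. By induction, $1/u_j\gtrsim j$. Thus $\kappa_k\lesssim1/\log k$, and (4) gives $W_k\gtrsim\sqrt{\log k}$.

For sharpness, put an independent uniform point in each square $100n+[0,99]^2$, $n\in\mathbb Z^2$, and translate uniformly modulo $100\mathbb Z^2$. Let $R=\sqrt K$ be large. Condition on the translation and on the point $x$ of one square, where $R/4\le|x|\le\Lambda R$. Let $k$ be the rank of $x$ by distance from $0$.

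Suppose $\operatorname{diam}V_k(0)\ge6\ell$, with $\ell\le1$. Lemma 3 with $Q'=Q$ gives an empty sector of thickness $\ell$ adjacent to the radius $|x|$. Its opening is $120^\circ$, so it contains one of eight fixed subsectors. These are the ones within $10^\circ$ of a diagonal direction, on either side of the circle.

The circular arcs in such a subsector cross the gaps between squares at angles of at least $35^\circ$. Hence the squares other than that of $x$ cover an area $\gtrsim\ell R$ of it. By independence, the event has probability at most $8e^{-c\ell R}$.

The diameter is always $O(R)$, so its conditional second moment is $O(R^{-2})$. Summing over $O(R^2)$ squares gives $\sum_{k=K}^{2K}\mathbb E(\operatorname{diam}V_k(0))^2\lesssim1$. Now (6) and (4) give $W_k\lesssim\sqrt{\log k}$ and $\kappa_k\gtrsim1/\log k$.

**Case 3: $d\ge3$.** Theorem 3, proved next, gives $W_l\le b+\mathbb E|Z_l-Z_1|\le C$. Apply (4). ∎

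### A.4 Proof of Theorem 3

We use Theorem 4. The idea is to replace the coordinate $z\cdot e$ by a function of the vertex that changes very little when one point is added.

Let $K$ be large, $R=K^{1/d}$ and $L=16\Lambda c_0^{-1}R^{1-d}$. For a vertex $Q$ of order in $[K,2K]$, define
$$\psi(Q)=\min\big(z'\cdot e+L\,|Q\triangle Q'|\big).$$
The minimum runs over the vertices $Q'$ of order in $[K,2K]$ that meet $Q$, and over $z'\in\operatorname{dom}(Q')$. Put $\Delta_k(z)=z\cdot e-\psi(Q_k(z))$, which is a function of $X-z$.

Let $Q=Q_k(z)$. The pair $(Q,z)$ is admissible, so $\Delta_k(z)\ge0$. Let $(Q',z')$ be a minimizer and $s=|z-z'|$. By (1), both $z$ and $z'$ lie within $\Lambda R$ of a point of $Q\cap Q'$. Therefore
$$\Delta_k(z)+L|Q\triangle Q'|\le s\le2\Lambda R.\tag{11}$$
This has two consequences.

- We have $|Q\triangle Q'|\le K/8$. So the minimizer stays admissible when one point is added to or removed from $Q$. Hence $|\Delta_k-\Delta_{k-1}|\le L$ for $K<k\le2K$.
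- Suppose $\Delta_k(z)>\delta$, and put $\ell=s/(16\Lambda)$. Then $\delta/(16\Lambda)<\ell\le R/8$ and $|Q\triangle Q'|<c_0\ell R^{d-1}$. By Lemma 3, the order $k$ is $\delta/(16\Lambda)$-sparse at $z$.

Set $\delta_0=16\Lambda R^{-101/100}$ and $\chi_k=(\Delta_k-\delta_0)_+$. By homogeneity, Theorem 4 bounds $\mathbb ET_\delta(0)$. Its first bound gives
$$\sum_k\mathbb E(\Delta_k-\chi_k)^2=\int_0^{\delta_0}2\delta\;\mathbb E\#\{k:\Delta_k>\delta\}\,d\delta\lesssim R\delta_0\lesssim R^{-1/100}.$$
Its second bound gives
$$\sum_k\mathbb E|\chi_k-\chi_{k-1}|\le2L\,\mathbb E\#\{k:\Delta_k>\delta_0\}\lesssim R^{-1/5}.$$

The second bound also shows that some $k\in[K,2K]$ has $\mathbb P(\Delta_k>\delta_0)\lesssim R^{-6/5}$. By (11), this $k$ has $\mathbb E\chi_k\lesssim R^{-1/5}$. By the last display, so does every $k\in[K,2K]$.

Lemma 2, applied in each coordinate direction, now gives
$$\mathbb E|Z_l-Z_K|\lesssim R^{-1/200}\qquad\text{for }K\le l\le2K.$$
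Summing over dyadic ranges, with Lemma 1, proves the theorem for large $k$. Cells of bounded order have bounded diameter, which covers the remaining $k$. ∎

### A.5 Proof of Theorem 4

Take $B=B(0,R)$ and $0<\delta\le1$. Put $\eta=\delta/4$ and $J=[R/8,2\Lambda R]$. Since $T_\delta$ is non-increasing in $\delta$, the second bound needs proof only for $d=3$ and $\delta=R^{-101/100}$. Constants may also depend on an arbitrary integer $m$ or an arbitrary $\varepsilon>0$, where these appear.

**Step 1: Smooth counts.** Fix finitely many functions $a_j\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with values in $[0,1]$, such that:

- $a_0=1$ on the annulus $1/16\le|y|\le3\Lambda$;
- each $a_j$ equals $1$ on the part of this annulus in some nonempty open cone;
- for every unit vector $v$, some $a_j$ is supported in $\{y:y\cdot v\ge|y|/2\}$.

Let $X_0=X\cap B(0,CR)$ include all points that these functions detect from $B$ at scale $R$. Thus $|X_0|\lesssim R^d$. For $z\in\mathbb R^d$, let $\nu_{j,z}$ be the measure on $\mathbb R$ with mass $a_j((x-z)/R)$ at $|x-z|$, for each $x\in X_0$. It gives mass $O(R^{d-1})$ to every unit interval.

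Let $\beta\ge0$ be smooth, even and supported in $(-1,1)$, with integral $1$ and with $\beta\ge1/2$ on $[-1/2,1/2]$. Write $\beta_s(r)=s^{-1}\beta(r/s)$. The Delone property gives $\nu_{j,z}*\beta_{4b}\asymp R^{d-1}$ on $J$, for $z\in B$.

Choose a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\varphi^\lambda(r)=\lambda\varphi(\lambda r)$, and likewise for other functions. Put $\phi=\varphi-\varphi^{1/2}$, and for dyadic $\lambda$ let
$$F_{j,\lambda}(z,r)=\nu_{j,z}*\phi^\lambda(r).$$
With convolutions taken in $r$, we have $\nu_{j,z}*\beta_\eta=M_j+H_j$, where
$$M_j=\nu_{j,z}*\beta_{4b}+\nu_{j,z}*\varphi^{\lambda_0}*(\beta_\eta-\beta_{4b}),\qquad H_j=\sum_{\lambda>\lambda_0}F_{j,\lambda}*(\beta_\eta-\beta_{4b}).$$

Since $\beta_\eta-\beta_{4b}$ has integral zero, its convolution with $\varphi^{\lambda_0}$ is $O(\lambda_0^2(1+\lambda_0|r|)^{-2})$. The second term of $M_j$ is therefore $O(\lambda_0R^{d-1})$. Fix a small dyadic constant $\lambda_0$ and $c_1\in(0,1]$ such that
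$$2c_1R^{d-1}\le M_j\le CR^{d-1}\qquad\text{on }B\times J.$$
Set $c_0=c_1/4$.

**Step 2: Sparse orders force large high frequencies.** We claim that, for generic $z\in B$,
$$T_\delta(z)\lesssim\sum_j\int|H_j|\,\mathbf 1\big[|H_j|\ge c_1R^{d-1}\big]\,dr.\tag{12}$$

Let $E=\{r\in J:\max_j|H_j(z,r)|\ge c_1R^{d-1}\}$. Suppose $k$ is sparse, with sector $S(z,v,I)$. Choose $a_j$ supported in the cone of $v$. The integral of $\nu_{j,z}*\beta_\eta$ over the middle half of $I$ is less than $c_0|I|R^{d-1}$. Outside $E$, the integrand is at least $c_1R^{d-1}$. Hence $|I\cap E|\ge|I|/4$.

It follows that $[r_k-\eta,r_k+\eta]$ lies in an interval in which $E$ has density at least $1/5$. Let $E^*\subset J$ be the union of the intervals $[r_k-\eta,r_k+\eta]$ over all sparse $k$. The Hardy–Littlewood maximal inequality gives $|E^*|\lesssim|E|$. Each sparse $k$ contributes $1$ to the integral of $\nu_{0,z}*\beta_\eta$ over $E^*$. Therefore
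$$T_\delta(z)\le CR^{d-1}|E^*|+\int_E|H_0|\lesssim\int_E\max_j|H_j|,$$
which proves (12).

**Step 3: Reduction to two estimates.** We drop the index $j$ and take norms on $\mathbb R^{d+1}$. In Steps 4 and 5 we prove
$$\|F_\lambda\|_2^2\lesssim\lambda R^{2d}\qquad(\lambda>\lambda_0),\tag{13}$$
$$\|F_\lambda\|_4^4\lesssim\lambda^3R^{31/4+\varepsilon}\qquad(d=3,\ \lambda\ge R^{4/5}).\tag{14}$$

The function $F_\lambda$ has frequencies of size $\asymp\lambda$ in $r$. So convolution with $\beta_\eta-\beta_{4b}$ multiplies its $L^p$ norms by $O(\min(1,(\lambda\eta)^{-1}))$. Summing over $\lambda$ and using (13), we get $\|H\|_2^2\lesssim R^{2d}/\delta$. By (12), the mean of $T_\delta$ over $B$ is
$$\lesssim R^{-d}R^{1-d}\|H\|_2^2\lesssim R/\delta .$$

Now let $d=3$ and $\delta=R^{-101/100}$. Split $H=H'+H''$, where $H'$ contains the terms with $\lambda<R^{4/5}$. Then
$$\|H'\|_2^2\lesssim R^{34/5},\qquad\|H''\|_4^4\lesssim R^{31/4+\varepsilon}\delta^{-3}.$$
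Where $|H|\ge c_1R^2$, we have $|H|\lesssim R^{-2}|H'|^2+R^{-6}|H''|^4$. With $\varepsilon=1/100$, the mean of $T_\delta$ is therefore
$$\lesssim R^{-5}\|H'\|_2^2+R^{-9}\|H''\|_4^4\lesssim R^{9/5}+R^{1.79}.$$
This is the second bound of the theorem.

**Step 4: Proof of (13).** Let $\Phi=\phi*\phi$. It is a Schwartz function whose moments all vanish. We have
$$\|F_\lambda\|_2^2=\sum_{x,y\in X_0}\int a\Big(\frac{x-z}R\Big)a\Big(\frac{y-z}R\Big)\,\Phi^\lambda\big(|x-z|-|y-z|\big)\,dz .$$
Each diagonal term is $O(\lambda R^d)$.

For $x\ne y$, put $\rho=|x-y|$ and $v=(y-x)/\rho$. Then
$$|x-z|-|y-z|=\rho\,q(z),\qquad q(z)=\frac{(2z-x-y)\cdot v}{|x-z|+|y-z|}.\tag{15}$$
On the support of the amplitude, both distances are $\asymp R$. There the derivatives of order $m$ of $q$ and of the amplitude are $O(R^{-m})$. Where $|q|\le1/2$, we also have
$$\partial_vq\ge\frac{2-2|q|}{|x-z|+|y-z|}\gtrsim\frac1R .$$

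So the image under $q$ of the amplitude times $dz$ has a smooth density on $(-1/2,1/2)$, with derivatives of each order $O(R^d)$. Its total mass is $O(R^d)$. The vanishing moments and rapid decay of $\Phi$ then bound the term by $O(R^d\rho^{-1}(\lambda\rho)^{-m})$.

Take $m=d$. Since $X$ is $1$-separated and $\lambda>\lambda_0$, the sum over $y\neq x$ is $O(R^d)$. Summing over $x$ proves (13).

**Step 5: Proof of (14).** Put $t=R^{1/8}$ and $\alpha=t/R$. Let $(u_\theta)$ be a maximal $\alpha$-separated family of unit vectors. It has $O(\alpha^{-2})$ members. For constants $C_2,C_3$, let $\Omega_\theta\subset\mathbb R^3\times\mathbb R$ be given by
$$\lambda/2\le|\tau|\le2\lambda,\qquad|\xi+\tau u_\theta|\le C_2\lambda\alpha,\qquad\big||\xi|-|\tau|\big|\le C_3\lambda\alpha^2 .$$

We use the following form of decoupling for the cone. *If $\hat f_\theta$ is supported in $\Omega_\theta$ for each $\theta$, then*
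$$\Big\|\sum_\theta f_\theta\Big\|_4\le C_\varepsilon\,\alpha^{-\varepsilon}\Big(\sum_\theta\|f_\theta\|_4^2\Big)^{1/2}.\tag{16}$$
This is [18, Theorem 1.2] with $n=p=4$. To pass to this form, one dilates, splits the range of $\tau$ into four dyadic intervals, and splits the directions into boundedly many well-separated families.

*Fourier support.* Use a smooth angular partition of unity to write $a=\sum a_\theta$, with $a_\theta$ supported on directions within $2\alpha$ of $u_\theta$. The derivatives of order $m$ of $a_\theta(y/R)$ are $O(t^{-m})$, and its radial derivatives are $O(R^{-m})$. Put
$$G_\theta(y,r)=a_\theta(y/R)\,\phi^\lambda(r-|y|),\qquad F^\theta(z,r)=\sum_{x\in X_0}G_\theta(x-z,r).$$
Then $F_\lambda=\sum_\theta F^\theta$, and
$$\hat G_\theta(\xi,\tau)=\hat\phi(\tau/\lambda)\int a_\theta(y/R)\,e^{-i(\tau|y|+\xi\cdot y)}\,dy .$$

Let $\Theta=\lambda t^2/R$. Since $\lambda\ge R^{4/5}$, we have $\Theta\ge\lambda^{1/16}$. Choose $C_2$ large, and then $C_3$ large. If $\hat\phi(\tau/\lambda)\ne0$ and $(\xi,\tau)\notin\Omega_\theta$, one of the following holds.

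- We have $\zeta:=|\xi+\tau u_\theta|>C_2\lambda\alpha$. In the direction of $\xi+\tau u_\theta$, the phase has derivative at least $\zeta/2$. Its derivatives of order $m\ge2$ are $O(\lambda R^{1-m})=O(\zeta t^{1-m})$. Each integration by parts gains a factor $(\zeta t)^{-1}\le\Theta^{-1}$.
- We have $\zeta\le C_2\lambda\alpha$ and $\big||\xi|-|\tau|\big|>C_3\lambda\alpha^2$. The identity $2\tau(\tau+\xi\cdot u)=|\xi+\tau u|^2+\tau^2-|\xi|^2$ gives $|\tau+\xi\cdot u|\ge\lambda\alpha^2$ for every direction $u$ in the support. Each radial integration by parts gains $(R\lambda\alpha^2)^{-1}=\Theta^{-1}$.

Thus the $L^{4/3}$ norm of $\hat G_\theta$ outside $\Omega_\theta$ is $O(\lambda^{-100})$. By the Hausdorff–Young inequality, discarding these parts causes a total error $O(1)$ in $L^4$. Applying (16) after the reflection $z\mapsto-z$, and then Cauchy–Schwarz, we get
$$\|F_\lambda\|_4^4\lesssim R^\varepsilon\Big(1+\alpha^{-2}\sum_\theta\|F^\theta\|_4^4\Big).\tag{17}$$

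*A single cap.* The caps are so narrow that a thin shell rarely contains two points of the same cap. To use this, write $g_x=|G_\theta(x-z,r)|$. Each unit range of distances contains $O(t^2)$ points of the cone of $a_\theta$, so $\sum_xg_x\lesssim\lambda t^2$. Hence
$$|F^\theta|^4\le\sum_xg_x^4+3\Big(\sum_xg_x\Big)^2\sum_{x\ne y}g_xg_y\lesssim\sum_xg_x^4+\lambda^2t^4\sum_{x\ne y}g_xg_y .$$
Integrated and summed over $\theta$, the first term gives $O(R^6\lambda^3)$.

For the second term, we have
$$\int g_xg_y\,dr\lesssim\lambda\big(1+\lambda\big||x-z|-|y-z|\big|\big)^{-m},$$
and for given $x,z$ only $O(1)$ values of $\theta$ contribute. If $x-z$ and $y-z$ lie in the same cone and $|x-y|>Ct$, their lengths differ by at least $1$. For large $m$, all such pairs together contribute $O(1)$.

For the other pairs, (15) shows that the relevant $z$ with $\big||x-z|-|y-z|\big|\le s$ lie in a slab of width $O(Rs/|x-y|)$. They have volume $O(R^3s/|x-y|)$. Therefore
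$$\sum_\theta\sum_{x\ne y}\iint g_xg_y\,dr\,dz\lesssim1+\sum_{x\in X_0}\ \sum_{0<|y-x|\le Ct}\frac{R^3}{|x-y|}\lesssim R^6t^2 .$$

Since $t^6=R^{3/4}\le\lambda$, we conclude that
$$\sum_\theta\|F^\theta\|_4^4\lesssim R^6(\lambda^3+\lambda^2t^6)\lesssim R^6\lambda^3 .$$
Substituting this and $\alpha^{-2}=R^{7/4}$ into (17) proves (14), and with it Theorem 4. ∎
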